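# Tight Regret Bounds for Selecting Approximate State Aggregations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning with a set of approximate state representations, in the case where these are aggregations of a true MDP with diameter $D$ and $A$ actions. Suppose one of the models has $S$ states and error $\epsilon\le 1/D$, and the number of models is unrestricted. We show that for large $T$ the minimax regret is of order $\epsilon DT+DA\sqrt{ST}$, up to a logarithm. Thus linear dependence on $D$ and $A$ is necessary, even if the good model is exact. If the true state is observed, the term linear in $T$ can be removed, and $DA\sqrt{ST}$ is the price of removing it. Both results rest on tight bounds on how far an approximation can compress the state space.

## 1 Introduction

In the setting of Maillard, Munos and Ryabko [2], a learner is given a set $\Phi$ of models that map histories to states, and does not know which of them describe the environment well. Building on [3], Ortner, Maillard and Ryabko [1] allowed all models to be approximate. For any $\phi\in\Phi$ with $S_\phi$ states and error $\epsilon(\phi)$, they state a regret bound with leading terms
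$$\epsilon(\phi)DT+DAS_\phi\sqrt{S_\Sigma T},\qquad S_\Sigma:=\textstyle\sum_{\psi\in\Phi}S_\psi .$$
They leave open whether $S_\Sigma$ can be avoided, whether the dependence on the other parameters is optimal, and how to treat infinite $\Phi$.

Here we answer these questions in the case they single out as natural, where the models aggregate true states. The factor $S_\phi\sqrt{S_\Sigma}$ can be reduced to $\sqrt{S_\phi}$, even for infinite $\Phi$. The factor $DA$, however, cannot be improved in any bound that is independent of $\Phi$, although it is $\sqrt{DA}$ for a single MDP. We also show that the linear term is unavoidable when the true state is hidden, and determine the cost of avoiding it when the state is observed.

The closest later work is [4]. It assumes that $\Phi$ contains a Markov model and obtains regret $\tilde O(D\sqrt{S_{\max}S_\Sigma AT})$, where $S_{\max}$ is the largest model size. Under realizability and completeness assumptions, general function approximation gives bounds that grow with the logarithm of the size of the hypothesis class [7]. A single given aggregation is treated in [8] for episodic problems.

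As for lower bounds, $\Omega(\sqrt{DSAT})$ holds for a single MDP [5]. In episodic problems, selecting an abstraction can take a number of samples almost linear in $|\Phi|$ [6]. That example merges states with different successors, which the definition in [1] does not permit. The lower bound in [1] itself compares the optimal rewards of two MDPs and does not bound the regret of a learner.

### 1.1 Setting

At step $t$ the learner knows the history $h_t$ of observations, actions and rewards. It chooses one of $A$ actions $a_t$, and receives a reward $r_t\in[0,1]$ and a new observation.

**State representation models.** A *model* $\phi$ maps histories to a set of $S_\phi$ states. There is a *true model* $\phi^\circ$ with $S^\circ<\infty$ states $s_t=\phi^\circ(h_t)$, such that the law of $(r_t,s_{t+1})$ given $(h_t,a_t)$ depends only on $(s_t,a_t)$. The resulting MDP has mean rewards $r(s,a)$, transition probabilities $p(\cdot|s,a)$ and optimal average reward $\rho^*$. Its diameter is at most the integer $D\ge1$. We use two standard facts [5, 9, 15].

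- For each target state, some stationary deterministic policy reaches it from every other state in expected time at most $D$.
- There is a bias vector $\lambda^\circ$ with values in $[0,D]$ such that
$$\rho^*+\lambda^\circ(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)\lambda^\circ(s')\Big\}.\tag{1}$$

**Problem setting.** A model is an *aggregation* if $\phi(h)$ is a function of $\phi^\circ(h)$. The learner is given a set $\Phi$ of models, and may randomize and use the whole history. Its regret is $\Delta(T):=T\rho^*-\sum_{t\le T}r_t$. We bound $\mathbb E\Delta(T)$. Taking failure probability $1/T$ shows that our lower bounds also restrict high probability guarantees. Throughout, $c,C>0$ denote absolute constants.

**Overview.** Section 2 bounds the compression an approximation can achieve and introduces the example behind all our lower bounds. Section 3 gives an algorithm, Section 4 states the regret bounds, and Section 5 proves them.

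## 2 Preliminaries: Approximations and Their Size

**Approximations.** We measure errors as in [1].

**Definition 1.** The *error* $\epsilon(\phi)$ is the least $\epsilon\ge0$ such that for all $h,h'$ with $\phi(h)=\phi(h')$ and all $a$, the true states $s=\phi^\circ(h)$ and $s'=\phi^\circ(h')$ satisfy
$$|r(s,a)-r(s',a)|\le\epsilon,\qquad \|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le\epsilon/2 .$$

This is condition (i) of Definition 1 in [1], with weak inequalities. Its condition (ii) holds automatically for aggregations.

**Size bounds for $\epsilon$-approximations.** A true MDP of small diameter cannot be much larger than its approximations. This holds for arbitrary models. The proof is in Appendix A.

**Theorem 1.** *Let some model have $S$ states and error at most $\epsilon\in(0,4)$. Let $J$ be the largest integer with $(\epsilon/4)^J>1/(4D)$. Then*
$$S^\circ\le 4DSA\sum_{j=0}^J(\epsilon A/4)^j .$$
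*In particular, $S^\circ\le 8DSA$ if $\epsilon\le\max\{1/D,\,2/A\}$.*

The following example attains each term of the sum, up to constant factors in the bound and in $D$. In all lower bounds we assume
$$S\ge10,\qquad A\ge10,\qquad D\ge40\max\{1,\log_AS\}.\tag{2}$$

**Theorem 2.** *Let $\epsilon\in(0,1]$, and let $j\ge0$ be an integer with $(\epsilon/4)^j\ge10/D$. There is an MDP with diameter at most $D$ and at least $DSA(\epsilon A/4)^j/1200$ states that has an aggregation with at most $S/2$ states and error at most $\epsilon$. For $j=0$ the error can be taken to be $0$.*

*Proof.* Let the actions be $0,\dots,A-1$, and set
$$\kappa=\epsilon/4,\quad \ell=\lfloor D/8\rfloor,\quad B=\lfloor S/10\rfloor,\quad A_1=\lceil A/2\rceil,\quad m=\lfloor\ell\kappa^j\rfloor .$$
By (2), $\ell\ge\max\{5,D/10\}$, so $m\ge1$. The states are:

- *hubs* $b\in\mathbb Z_B$;
- tuples $(b,g,i,w)$, where $b$ is a hub, $g\ge A_1$ is an action, $1\le i\le m$, and $w$ is a word of at most $j$ actions. These are *leaves* if $|w|=j$ and *corridor states* otherwise;
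- two states $s_+$ and $s_-$.

The number of leaves is
$$n=B\lfloor A/2\rfloor mA^j\ge\frac S{20}\cdot\frac A3\cdot\frac{D\kappa^j}{20}\,A^j=\frac{DSA(\kappa A)^j}{1200}.\tag{3}$$

For later use we include parameters $q\in[1/\ell,1]$, $\theta\in[0,1/4]$, $\beta\in\{0,1/2\}$, and a map $\sigma$ from leaves to actions. The transitions are as follows.

- In hub $b$, an action $a<A_1$ leads to hub $A_1b+a \bmod B$. An action $g\ge A_1$ leads to $(b,g,i,\emptyset)$ with $i$ uniform.
- In a corridor state $(b,g,i,w)$, action $a$ leads to $(b,g,i,wa)$ with probability $\kappa$, and otherwise to hub $b$.
- In a leaf $x$, action $0$ leads to its hub. Any other action $a$ is a *bet*. It leads to $s_\pm$ with probability $q(\frac12\pm\theta\mathbf 1\{a=\sigma(x)\})$, and otherwise to a uniformly random leaf. The bet is *good* if $a=\sigma(x)$.
- In $s_\pm$, every action leads to a uniformly random leaf with probability $1/\ell$. Otherwise the state is unchanged.

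Rewards are deterministic. They are $1$ in $s_+$, $0$ in $s_-$, $\frac12$ in the leaves, and $\beta$ elsewhere. We call a maximal run of steps in $s_+$ or $s_-$ a *stay*.

*Diameter.* From any state, some hub can be reached in expected time at most $\ell+1$. From there, any hub can be reached within $\lceil\log_{A_1}B\rceil\le2\log_AS+1\le\ell-1$ steps.

To reach $(b,g,i,w)$ from $b$, play $g$, then the letters of $w$, then action $0$, until the target is hit or the process is back in $b$. One such attempt succeeds with probability $\kappa^{|w|}/m\ge1/\ell$ and has expected length at most $1+\sum_{l\ge0}\kappa^l<3$. By Wald's identity, the target is reached from $b$ in expected time at most $3\ell$, and hence from anywhere in at most $5\ell$.

Finally, bets that are not good lead from a leaf to a prescribed one of $s_\pm$ in expected time $\tau\le\ell+\frac12(\ell+\tau)$, so $\tau\le3\ell$. The diameter is therefore at most $8\ell\le D$.

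*Aggregation.* For each hub, let $\phi_0$ merge its corridor states into one state and its leaves into another. Then $\phi_0$ has at most $3B+2\le S/2$ states. Merged states have equal rewards. Their transition laws differ in $\ell_1$ by at most $2\kappa$ for corridor states and $2q\theta$ for leaves. Hence
$$\epsilon(\phi_0)\le\max\{4q\theta,\ \epsilon\,\mathbf 1\{j\ge1\}\}.\tag{4}$$
Taking $\theta=0$ proves the theorem. ∎

## 3 Algorithm

**Joining the models.** Let $\Phi$ be a set of aggregations. By Theorem 1 the learner can afford to use all of them at once. The *join* $\phi^\vee(h):=(\phi(h))_{\phi\in\Phi}$ is again an aggregation, so it takes at most $S^\circ$ values, whatever the size of $\Phi$. It refines every model, so
$$\epsilon(\phi^\vee)\le\inf_{\phi\in\Phi}\epsilon(\phi).$$
The algorithm works with the states $x_t=\phi^\vee(h_t)$. It only needs to know whether two histories are separated by some model.

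**Optimistic indices.** Write $\nabla_tf:=f(x_{t+1})-f(x_t)$. Let $L=2\log(2T)$ and $\eta_0=1/(40D)$. If $x$ is the $i$-th distinct state to appear, let
$$\eta_x=\min\big\{\eta_0,\ L\sqrt{iA/(DT)}\big\}.$$
Suppose $(x,a)$ has been played $N\ge1$ times, at steps $\tau$. For a function $u$ on the states seen so far, define
$$I(x,a,u)=\frac1N\sum_\tau\Big(r_\tau+\nabla_\tau u+\eta_x(\nabla_\tau u)^2\Big)+\sqrt{\frac LN}+\frac L{\eta_xN}.$$
If $N=0$, set $I(x,a,u)=\infty$.

**Algorithm 1.** The input is $\Phi$, $D$ and $T$. In each episode:

1. Compute the indices from the data so far. Among all $u$ with values in $\{0,1/T,2/T,\dots,D\}$, choose one that maximizes $\min_x\max_aI(x,a,u)$, where $x$ ranges over the states seen so far.
2. Keeping these indices fixed, play $a_t\in\arg\max_aI(x_t,a,u)$.
3. End the episode when a new state appears, or when the count of the pair just played reaches one of $1,2,4,\dots$

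Optimism over biases of bounded span goes back to REGAL [9]. The rate $\sqrt{DS^\circ AT}$ for observed states is known [10, 11], and our variance analysis follows the approach of [11]. We include a proof because the join need not be Markov.

## 4 Regret Bounds

The two lower bounds below are the main results. Both assume (2). The first shows that $DA$ small models already force regret $DA\sqrt{ST}$.

**Theorem 3.** *Let $K\ge1$ and $T\ge DSA\min\{K,DA\}$. For every learner there is a problem with diameter at most $D$ and at most $K$ aggregations, each with at most $S$ states and one with error $0$, in which*
$$\mathbb E\Delta(T)\ge c\sqrt{DSAT\min\{K,DA\}} .$$
*This holds even if the true state is observed.*

The second concerns a single approximation that is known to the learner.

**Theorem 4.** *Let $\epsilon\in(0,1]$ and $T\ge1$. Consider problems with diameter at most $D$ in which the learner is given an aggregation with at most $S$ states and error at most $\epsilon$.*

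*(a) Let $j\ge0$ be an integer with $(\epsilon/4)^j\ge10/D$. For every learner there is such a problem, with the true state observed, in which*
$$\mathbb E\Delta(T)\ge c\min\Big\{T,\ \epsilon DT,\ DA\sqrt{S(\epsilon A/4)^jT}\Big\}.$$

*(b) For every learner there is such a problem, with the true model unknown, in which $\mathbb E\Delta(T)\ge c\min\{1,\epsilon D\}\,T$.*

The matching upper bound needs no knowledge of the sizes or errors of the models.

**Theorem 5.** *Let $\Phi$ be any nonempty set of aggregations, finite or infinite, and let its join take $S^\vee$ values. For $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E\Delta(T)\le C\Big(\epsilon(\phi^\vee)DT+\sqrt{DS^\vee AT}\log T+D(S^\vee)^2A\log^2T\Big).\tag{5}$$
*In particular, for every $\psi\in\Phi$ and every model $\phi$ with $\epsilon(\phi)\le\max\{1/D,2/A\}$,*
$$\mathbb E\Delta(T)\le C\Big(\epsilon(\psi)DT+DA\sqrt{S_\phi T}\log T+D^3S_\phi^2A^3\log^2T\Big).\tag{6}$$

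The models $\psi$ and $\phi$ in (6) may differ. The learner gets the precision of the best model while paying for the size of the smallest adequate one. The condition on $\phi$ is no restriction in comparison with [1], whose bound is of order $T$ once $\epsilon(\phi)\ge1/D$.

**Corollary 1.** *Assume (2), $\epsilon\in[0,1]$ and $T\ge D^4S^3A^4\log^2T$, $T\ge2$. Consider all problems with diameter at most $D$ in which $\Phi$ is a set of aggregations, one of which has at most $S$ states and error at most $\epsilon$. Their minimax expected regret $R$ satisfies*
$$c\big(\min\{1,\epsilon D\}T+DA\sqrt{ST}\big)\le R\le C\big(\min\{1,\epsilon D\}T+DA\sqrt{ST}\log T\big).$$

The lower bound is the larger of Theorem 3 with $K=DA$ and Theorem 4(b). The upper bound is (6) if $\epsilon\le1/D$, and is trivial otherwise.

**Observed states.** Let $\Phi=\{\phi^\circ,\phi\}$, where $\phi$ has at most $S$ states and error at most $\epsilon\in(0,1/D]$. Then (6) with $\psi=\phi^\circ$ has no linear term. Its leading term cannot be improved, even if part of the linear term is kept. Indeed, by Theorem 4(a) with $j=0$ and $T\approx SA^2/\epsilon^2$, any guarantee $c'\epsilon DT+W\sqrt T$ with a sufficiently small constant $c'$ must have $W=\Omega(DA\sqrt S)$.

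Coarser approximations show a phase transition at $\epsilon=4/A$. Fix $A\ge10$ and $\epsilon\in(0,1]$, and let
$$\gamma=\max\Big\{1,\frac{\log A}{\log(4/\epsilon)}\Big\}.$$
Combine Theorem 1 with (5), and apply Theorem 4(a) with the best admissible $j$. For large $T$, the minimax regret with observed states is then
$$D^{(1+\gamma)/2}\sqrt{ST},$$
up to logarithms and factors depending only on $A$ and $\epsilon$.

**Discussion.** The lower bounds apply to the general setting of [1], since aggregations are a special case. The upper bound (6) does not extend to arbitrary history-dependent models, as the remark in Section 5.3 shows.

Algorithm 1 needs a bound on the diameter, and we make no claim about its running time. We have not optimized the last term of (6). Nor do we prove an upper bound matching Theorem 3 when $K$ is much smaller than $DA$. In that range, [4] matches its dependence on $K$, $A$ and $T$ up to logarithms.

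## 5 Proofs of Theorems 3–5

Section 5.1 gives a change of measure for the example of Theorem 2, along the lines of [5, 12]. Sections 5.2 and 5.3 apply it with one good bet and with many good bets, respectively. Section 5.4 analyzes the algorithm.

### 5.1 Change of measure

Let the observations be the true states, and let $N_{x,a}$ count the plays of $(x,a)$ in $T$ steps.

**Lemma 1.** *Fix a learner, a leaf $x$ and a bet $a$. Let $\mathbb E$ and $\mathbb E'$ refer to $\sigma(x)=0$ and $\sigma(x)=a$, where the other values of $\sigma$ have the same law in both cases. For every function $Y$ of the trajectory with values in $[0,y]$,*
$$\mathbb E'Y\le\mathbb EY+y\theta\sqrt{2q\,\mathbb EN_{x,a}} .$$

*Proof.* Given the other values of $\sigma$, the two MDPs differ only at $(x,a)$. There the transition laws have Kullback–Leibler divergence $-\frac q2\log(1-4\theta^2)\le4q\theta^2$. By the chain rule and convexity, the trajectory laws have divergence at most $4q\theta^2\,\mathbb EN_{x,a}$. Now apply Pinsker's inequality. ∎

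Note also that the length of a stay is independent of whether it is spent in $s_+$ or $s_-$. So each step of a stay has mean reward $\frac12+\theta$ if the stay was opened by a good bet, and $\frac12$ otherwise.

### 5.2 One good bet (Proof of Theorem 3)

**The models.** Take $j=0$, $q=1$ and $\beta=\frac12$. Choose $\min\{K\lfloor S/2\rfloor,n\}$ leaves and split them into at most $K$ blocks of size at most $\lfloor S/2\rfloor$. For each block, put into $\Phi$ the refinement of $\phi_0$ that makes each leaf of the block a separate state. These models have at most $S$ states.

Let $Z$ be the set of pairs consisting of a chosen leaf and a bet. By (2) and (3),
$$|Z|\ge45,\qquad c\,SA\min\{K,DA\}\le|Z|\le SA\min\{K,DA\}.$$
Let $M_z$ be the MDP whose only good bet is $z\in Z$, and let $M_0$ have no good bet. In $M_z$, the model that isolates the leaf of $z$ has error $0$. Set
$$\theta=\tfrac1{48}\sqrt{\ell|Z|/T}.$$
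The assumption on $T$ gives $\theta\le\frac1{48}$ and $T\ge\ell$.

**The optimal reward.** In $M_z$, repeatedly go to the leaf of $z$, place the good bet, and wait for the stay to end. From any leaf, the required leaf is reached in expected time at most $1+(\ell-1)+3\ell$. A cycle therefore has expected length at most $6\ell$. Its expected reward exceeds half its length by $\theta\ell$. By the renewal reward theorem, $\rho^*\ge\frac12+\theta/6$.

**The learner's reward.** Let $Y_z$ count the steps up to $T$ in stays opened by $z$. The expected total reward in $M_z$ is $T/2+\theta\,\mathbb E_zY_z$, and $\sum_zY_z\le T$.

Every bet opens a stay, and each step of a stay ends it with probability $1/\ell$. Hence $\sum_z\mathbb E_0N_z\le T/\ell+1\le2T/\ell$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\frac1{|Z|}\sum_z\mathbb E_zY_z\le\frac T{|Z|}+2T\theta\sqrt{\frac T{\ell|Z|}}\le\frac T{12}.$$
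So for some $z$ the expected regret is at least $\theta T/12=\sqrt{\ell|Z|T}/576$. ∎

### 5.3 Many good bets (Proof of Theorem 4)

Take $q=1/\ell$, $\beta=0$ and $\theta\le\min\{1,\epsilon\ell\}/4$. By (4), $\epsilon(\phi_0)\le\epsilon$ for every $\sigma$.

**The optimal reward.** Let $f$ be the fraction of leaves with $\sigma(x)\ne0$. Consider the policy that always bets, and takes the good bet where there is one. It alternates between runs of uniformly random leaves and stays, both of mean length $\ell$. Each stay is opened from a uniformly random leaf. Hence
$$\rho^*\ge\tfrac12+\theta f/2.\tag{7}$$

**The learner's reward.** Start in a hub. Call a visit to a leaf *free* if the preceding state was a leaf or $s_\pm$. Let $G$ count the good bets placed at free visits.

Relative to the baseline reward $\frac12$ per step, a good bet contributes at most $q\theta\ell=\theta$ in expectation. Other bets contribute $0$. A visit that is not free follows a step with reward $0$, which loses $\frac12\ge\theta$. Therefore
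$$\mathbb E\sum_{t\le T}r_t\le T/2+\theta\,\mathbb EG.\tag{8}$$

**Part (a).** Choose the values $\sigma(x)$ independently. Each is $0$ with probability $\frac12$ and otherwise a uniformly random bet. Write $\mathbb E_{x,a}$ for the expectation given $\sigma(x)=a$, and set
$$\theta=\min\Big\{\frac14,\ \frac{\epsilon\ell}4,\ \frac18\sqrt{\frac{\ell n(A-1)}T}\Big\}.$$

Let $\pi_t(a|x)$ be the probability that the learner would choose $a$ at step $t$, given the first $t-1$ steps, if $s_t$ were $x$. Put $Y_{x,a}=\frac1n\sum_{t=2}^T\pi_t(a|x)$, so that $\sum_aY_{x,a}\le T/n$. Given the past, step $t$ is a free visit to $x$ with probability at most $1/n$. Hence
$$\mathbb EG\le\frac1{2(A-1)}\sum_x\sum_{a\ne0}\mathbb E_{x,a}Y_{x,a}.$$
Since $\sigma(x)=0$ has probability $\frac12$, we have $\sum_{x,a}\mathbb E_{x,0}N_{x,a}\le2\sum_{x,a}\mathbb EN_{x,a}\le2T$. Lemma 1 with $y=T/n$ and the Cauchy–Schwarz inequality give
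$$\mathbb EG\le\frac T{2(A-1)}+T\theta\sqrt{\frac T{\ell n(A-1)}}\le\frac T{18}+\frac T8<\frac T5 .$$
As $\mathbb Ef=\frac12$, (7) and (8) show that the regret averaged over $\sigma$ is at least $\theta T/20$. Part (a) now follows from (3) and $\ell\ge D/10$.

**Part (b).** Take $j=0$ and $\theta=\min\{1,\epsilon\ell\}/4$. Each hub has $n/B\ge25$ leaves. Number them, and let $\sigma$ run cyclically through the bets $1,\dots,9$. Then $f=1$, and each bet is good in at most a fraction $\frac19+\frac1{25}<\frac14$ of the leaves of a hub.

Fix a sequence $\xi_1,\xi_2,\dots$ in $\mathbb Z_{n/B}$. If $s_t$ is leaf number $i$ of hub $b$, let the observation be $(b,\,i+\xi_t\bmod n/B)$. All other states are observed directly. For fixed $\xi$, the true state is a function $\phi^\circ_\xi$ of the history, so this is a valid problem. The model $\phi_0$ does not depend on $\xi$.

Now draw the $\xi_t$ independently and uniformly. At a free visit, given the past and the current observation, the true leaf is uniform among the leaves of its hub. Thus $\mathbb EG\le T/4$. By (7) and (8), the regret is at least $\theta T/4$ for some fixed $\xi$. ∎

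*Remark.* Adding all the models $\phi^\circ_\xi$ to $\Phi$ reveals nothing about $\xi$. With $\epsilon=1/D$, the regret then remains $\Omega(T)$, although $\Phi$ contains both the true model and $\phi_0$. So (6) fails without the restriction to aggregations.

### 5.4 Bounding the regret (Proof of Theorem 5)

Bound (6) follows from (5), Theorem 1 and the properties of the join in Section 3. To prove (5), write $n=S^\vee$, $\epsilon=\epsilon(\phi^\vee)$ and $\zeta=2\epsilon D+1/T$. We may assume $nA\le T$, $D\le T$ and $\zeta\le1$, since otherwise (5) is trivial. The number of episodes is at most some $k_T=O(nAL)$. Let $\mathbb E_t$ denote the expectation given $(h_t,a_t)$.

**Reference quantities.** For each state $x$ of the join, fix a true state $s_x$ mapped to it. Let $r_{x,a}=r(s_x,a)$, and let $y$ be the join state that follows $(s_x,a)$. Define
$$d_{x,a}(f)=\mathbb E[f(y)-f(x)],\qquad v_{x,a}(f)=\mathbb E[(f(y)-f(x))^2].$$
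At the pair $(x_t,a_t)$ we abbreviate these quantities to $\bar r_t$, $d_t$ and $v_t$. Merged states have transition laws at total variation distance at most $\epsilon/4$. So for every $f$ of span at most $2D$ that is determined before step $t$,
$$|\mathbb E_tr_t-\bar r_t|\le\zeta,\qquad|\mathbb E_t\nabla_tf-d_t(f)|\le\zeta,\qquad|\mathbb E_t(\nabla_tf)^2-v_t(f)|\le D\zeta.\tag{9}$$

By (1), $\lambda^\circ$ varies by at most $\epsilon+\epsilon D/4\le 2\epsilon D$ over merged states. Let $\lambda(x)$ be $\lambda^\circ(s_x)$ rounded down to a multiple of $1/T$. Then $|\lambda(x)-\lambda^\circ(s)|\le\zeta$ for every $s$ mapped to $x$, and (1) gives
$$\big|\max_a\{r_{x,a}+d_{x,a}(\lambda)\}-\rho^*\big|\le2\zeta.\tag{10}$$

Let $U$ be the set of all functions from the $n$ join states to $\{0,1/T,\dots,D\}$. Then $|U|\le e^{nL}$. Let $u_t\in U$ be the function used at step $t$, extended by $\lambda$ to the states not seen at the start of the episode.

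**Confidence bounds.** We use the following inequalities, proved in Appendix B.

**Lemma 2.** *Let $(Z_i)$ be adapted, with $|\eta Z_i|\le\frac14$ for some $\eta>0$ determined in advance. Let $\mathbb E_i$ denote the expectation given the past of $Z_i$. For $b>0$, each of the following holds for all $N$ simultaneously with probability at least $1-e^{-b}$:*
$$\text{(i)}\ \ \sum_{i\le N}\mathbb E_iZ_i\le\sum_{i\le N}(Z_i+\eta Z_i^2)+\frac b\eta,$$
$$\text{(ii)}\ \ \sum_{i\le N}(Z_i+2\eta Z_i^2)\le\sum_{i\le N}\mathbb E_i(Z_i+5\eta Z_i^2)+\frac b\eta .$$

Along the successive plays of each pair $(x,a)$, we apply:

- parts (i) and (ii) to $\nabla\lambda$, with $\eta=\eta_x$ and $b=L$;
- part (ii) to $\nabla(u-\lambda)$ for every $u\in U$, with $\eta=\eta_0$ and $b=2nL$;
- the Azuma–Hoeffding inequality to the average of the first $N$ rewards, with deviation $\sqrt{L/N}$, for each $N\le T$.

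Note that $\eta_x$ is determined before the first play in $x$. The event $\mathcal E$ that all these bounds hold fails with probability at most $nA(2e^{-L}+e^{-nL}+2Te^{-2L})\le1/T$.

**Optimism.** On $\mathcal E$, part (i) and (9) give $I(x,a,\lambda)\ge r_{x,a}+d_{x,a}(\lambda)-2\zeta$. Since $\lambda$ is a candidate in step 1 of the algorithm, (10) implies
$$I(x_t,a_t,u_t)\ge\rho^*-4\zeta.\tag{11}$$

Next put $w_t=u_t-\lambda$. Since $\eta_x\le\eta_0$, each sample satisfies
$$\nabla u_t+\eta_x(\nabla u_t)^2\le\big[\nabla\lambda+2\eta_x(\nabla\lambda)^2\big]+\big[\nabla w_t+2\eta_0(\nabla w_t)^2\big].$$
Let $N_t$ be the count of $(x_t,a_t)$ at the start of the current episode. If $\mathcal E$ holds and $N_t\ge1$, part (ii) and (9) give
$$I(x_t,a_t,u_t)\le\bar r_t+d_t(u_t)+5\eta_{x_t}v_t(\lambda)+5\eta_0v_t(w_t)+b_t+4\zeta,$$
where
$$b_t=2\sqrt{\frac L{N_t}}+\frac{2L}{\eta_{x_t}N_t}+\frac{2nL}{\eta_0N_t}.$$
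If $\mathcal E$ fails or $N_t=0$, set $b_t=2D$ instead. Using (11) in the first case and $\rho^*-\bar r_t-d_t(u_t)\le1+D$ in the second, we always have
$$\rho^*-\bar r_t-d_t(u_t)\le e_t:=5\eta_{x_t}v_t(\lambda)+5\eta_0v_t(w_t)+b_t+8\zeta.\tag{12}$$

Let $F=\mathbb E\sum_te_t$. The terms $\nabla_tu_t$ telescope within episodes, so (9) and (12) yield
$$\mathbb E\Delta(T)\le F+2\zeta T+Dk_T.\tag{13}$$

**Bounding the second moments.** Let $g_t$ be a function with values in $[0,2D]$ that is fixed at the start of each episode. Suppose $-d_t(g_t)\le c_t$ with $c_t\ge0$. Expanding the square gives
$$v_t(g_t)=d_t(g_t^2)-2g_t(x_t)d_t(g_t)\le\mathbb E_t\nabla_t(g_t^2)+D\zeta+4Dc_t .$$
Here we used that $g_t^2$ has span at most $4D^2$. Summing and telescoping,
$$\mathbb E\sum_tv_t(g_t)\le4D^2k_T+D\zeta T+4D\,\mathbb E\sum_tc_t.\tag{14}$$

For $g_t=D-\lambda$, (10) allows $c_t=3$. Since $\eta_x\le\min\{\eta_0,L\sqrt{nA/(DT)}\}$, we get
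$$\mathbb E\sum_t5\eta_{x_t}v_t(\lambda)=O\big(L\sqrt{DnAT}+Dk_T\big).\tag{15}$$

For $g_t=D+w_t$, (10) and (12) give $-d_t(g_t)=d_t(\lambda)-d_t(u_t)\le e_t+2\zeta$. Since $5\eta_0=1/(8D)$, (14) yields
$$\mathbb E\sum_t5\eta_0v_t(w_t)\le F/2+O(Dk_T+\zeta T).\tag{16}$$

**Summing over steps.** At most $nA$ steps have $N_t=0$. At the $i$-th play of a pair with $i\ge2$, we have $N_t\ge i/2$. Hence $\sum1/N_t=O(L)$ over these plays of each pair. Moreover,
$$\sum_x\frac1{\eta_x}\le40Dn+\frac2L\sqrt{\frac{nDT}A}.$$
We bound the first term of $b_t$ by the Cauchy–Schwarz inequality, and use that $\mathcal E$ fails with probability at most $1/T$. This gives
$$\mathbb E\sum_tb_t=O\big(L\sqrt{DnAT}+Dn^2AL^2\big).\tag{17}$$
By (12) and (15)–(17),
$$F\le F/2+O\big(\zeta T+L\sqrt{DnAT}+Dn^2AL^2\big).$$
Since $F$ is finite, we can solve for it, and (13) gives (5). ∎

## A Proof of Theorem 1

For exact models, the argument combines the cumulative reachability bound for low-rank MDPs [13] with Kac's formula for return times. To allow errors, we split the transition kernel in the manner of [14].

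Let $\phi$ be the given model and $\kappa=\epsilon/4$. For each true state $s$, choose a history with that true state, and call its image under $\phi$ the *class* of $s$. Fix a representative of each class, and write $\bar s$ for the representative of the class of $s$. Split
$$p(\cdot|s,a)=p_0(\cdot|s,a)+p_1(\cdot|s,a),\qquad p_0(\cdot|s,a):=\min\{p(\cdot|s,a),\,p(\cdot|\bar s,a)\}.$$
By Definition 1, $p_1(\cdot|s,a)$ is nonnegative and has mass at most $\kappa$.

Let the row vector $Q$ be the sum of $p(\cdot|\bar s,a)$ over all representatives and actions. It has mass at most $SA$. Let $V$ be the matrix with rows $\sum_ap_1(\cdot|s,a)$. Its row sums are at most $\kappa A$.

Fix a true state $z$ and a stationary deterministic policy that reaches $z$ from every other state in expected time at most $D$. The mean return time to $z$ is at most $D+1$, so the stationary distribution $\mu$ of the policy satisfies $\mu(z)\ge1/(2D)$.

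Let $P_0$ and $P_1$ be the matrices of $p_0$ and $p_1$ under this policy. Iterating $\mu=\mu P_0+\mu P_1$ gives
$$\mu=\sum_{j=0}^J\mu P_0P_1^j+\mu P_1^{J+1}.$$
Entrywise, $\mu P_0\le Q$ and $P_1\le V$. The last term has mass at most $\kappa^{J+1}\le1/(4D)$. Therefore
$$\frac1{4D}\le\sum_{j=0}^J(QV^j)(z).$$
Neither $Q$ nor $V$ depends on $z$. Summing over $z$ gives $S^\circ/(4D)\le SA\sum_{j\le J}(\kappa A)^j$.

If $\epsilon\le1/D$, then $J=0$. If $\epsilon\le2/A$, then $\kappa A\le\frac12$. In both cases the sum is at most $2$. ∎

## B Proof of Lemma 2

For $|z|\le\frac14$ we have
$$e^{-z-z^2}\le1-z,\qquad e^{z+2z^2}\le1+(z+2z^2)+(z+2z^2)^2\le1+z+5z^2 .$$
Apply these with $z=\eta Z_i$, take conditional expectations, and use $1+x\le e^x$. This shows that
$$\exp\Big(\eta\sum_{i\le N}\big(\mathbb E_iZ_i-Z_i-\eta Z_i^2\big)\Big)\quad\text{and}\quad\exp\Big(\eta\sum_{i\le N}\big(Z_i+2\eta Z_i^2-\mathbb E_i(Z_i+5\eta Z_i^2)\big)\Big)$$
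are nonnegative supermartingales starting at $1$. By Ville's inequality, each of them ever exceeds $e^b$ with probability at most $e^{-b}$. ∎
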